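# Visibility of Tick-Time GARCH Effects in Time-Changed Price Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is investigated whether GARCH dynamics in the tick-time volatility of a time-changed price model can be detected under Gaussian microstructure noise. Let the number of trades be of order $T$, let the noise be $K$ times as large as one efficient return, and let $\kappa$ be the tail index of the GARCH(1,1) process. The total variation distance between the complete data under GARCH returns and under independent Gaussian returns is shown to be of exact order
$$\min\big\{1,\ (T/K^3)^{1/2}+T\,(K\log T)^{-\kappa/2}\big\}.$$
For noise of fixed variance this gives a dichotomy in the GARCH parameters $a,b$. If $3a^2+2ab+b^2\le 1$, the two models are asymptotically equivalent and the parameters cannot be estimated. Otherwise the largest pre-averaged return separates the models and estimates $\kappa$ consistently. The upper bound is an invariance principle in total variation for a general class of sign-symmetric mixing returns.

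## 1. INTRODUCTION

In a time-changed price model the efficient price moves only when a trade occurs. Dahlhaus and Tunyavetchakit (2016) use the resulting factorization of spot volatility into variance per trade and trading intensity, and find in NASDAQ data that the first factor is the smoother one. Their limit theory treats this factor as a deterministic curve. In their Example 2.3(iii) and their conclusion they also propose to let it follow a GARCH recursion from trade to trade, in which case it is not smooth at all. We ask whether noisy prices can tell these two specifications apart.

Our main result is the exact order of the total variation distance between the two models over a polynomial range of noise levels. For noise of fixed variance, the answer is determined by the tail index of the returns. If the index is at least four, no procedure detects the GARCH effect asymptotically, whatever the fixed persistence $a+b<1$. If it is below four, a simple jump test detects it.

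GARCH models (Bollerslev 1986) were applied to transaction data by Engle (2000), and Harvey et al. (1992) fitted unobserved component models with ARCH disturbances. Diebold (1988) and Drost and Nijman (1993) showed that aggregation weakens GARCH effects. Wang (2002), Brown et al. (2003) and Buchmann and Müller (2012) compared GARCH experiments with their continuous-time limits, without noise and with parameters depending on the sample size. Under noise, Reiß (2011) obtained an asymptotic equivalence theorem for independent Gaussian returns.

The closest results that we know concern Lévy processes sampled without noise. Duval (2014) determined when the increments of a compound Poisson process can no longer be distinguished from Gaussian ones. Carpentier et al. (2021) proved upper and lower bounds in total variation, consisting of cumulant terms and a term for rare large jumps. Our formula has the same structure, and like them we combine a fourth-order test with a test based on extremes. Their upper bounds use the independence of the observed increments. Here all observations are dependent, and block sums or pre-averaged returns are not sufficient.

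Strong approximation (Berkes et al. 2014) does not settle the question. Even a coupling of the partial sums with error of order one gives, through the Gaussian shift formula, only the bound $\sqrt T/K$. This does not tend to zero for noise of fixed variance. In filtering, Goggin (1992) and Banerjee and Gurvich (2025) showed that large observation noise makes the law of i.i.d. signal increments irrelevant to the leading filtering error. We need the corresponding statement for the law of the whole sample. Our proof combines the local expansions of Stein (1972) with the logarithmic Sobolev inequality of Gross (1975); see Ledoux et al. (2015) for earlier work connecting these tools.

Section 2 describes the model and a general class of tick returns. Section 3 states the results, which are summarized in Table 1, and Section 4 discusses their scope. All proofs are in the Appendix. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $c,C$ denote positive constants that may change from line to line.

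## 2. GARCH EFFECTS IN TICK TIME

Let $t_1<\dots<t_{N_T}$ be the points of a Poisson process $N$ on $[0,T]$ with intensity $\lambda(t/T)$. The efficient and observed log-prices are
$$X_{t_i}=X_{t_{i-1}}+\sigma\Big(\frac{t_i}{T}\Big)\frac{r_i}{\sqrt T},\qquad Y_{t_i}=X_{t_i}+\omega_T\,\varepsilon_i, \tag{1}$$
with $t_0=0$ and $X_0=Y_0=0$. The $\varepsilon_i$ are i.i.d. standard normal, and $N$, $(r_i)$ and $(\varepsilon_i)$ are independent. The curves $\sigma,\lambda$ are deterministic and measurable, with values in a fixed interval $[1/C_0,C_0]$. No smoothness is assumed. The size of the noise relative to one efficient return is measured by
$$K:=\omega_T\sqrt T .$$

Let $P_T$ be the law of the complete data $(t_i,Y_{t_i})_{i\le N_T}$. Let $Q_T$ be this law when the $r_i$ are i.i.d. standard normal, with the same $\sigma,\lambda,\omega_T$. For constant $\omega_T$, $Q_T$ is the rescaled model of Dahlhaus and Tunyavetchakit with Gaussian noise.

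Our main case is the stationary GARCH(1,1) process with unit variance,
$$r_i=\sqrt{h_i}\,U_i,\qquad h_{i+1}=(1-a-b)+a\,r_i^2+b\,h_i, \tag{2}$$
where the $U_i$ are i.i.d. standard normal, $a>0$, $b\ge0$ and $a+b<1$. For constant $\sigma$ this is the recursion in their Example 2.3(iii), with intercept $(1-a-b)\sigma^2/T$. The conditional variance per unit of rescaled time just after $t$ is now
$$\sigma^2(t/T)\cdot h_{N_t+1}\cdot\lambda(t/T), \tag{3}$$
and the middle factor changes by an amount of order one at each trade.

The tail index of (2) is the unique positive solution $\kappa$ of
$$\mathbb E\,(aU_1^2+b)^{\kappa/2}=1 .$$
The left side is convex in $\kappa$. Hence $\kappa>2$, and $\kappa\ge4$ holds if and only if $3a^2+2ab+b^2\le1$.

The upper bound uses only the following properties, for some $\kappa>2$.

**2.1 Assumption.**

i) *$r_i=\eta_i\rho_i$, where $(\rho_i)_{i\in\mathbb Z}$ is non-negative and strictly stationary with $\mathbb E\rho_i^2=1$, and the $\eta_i$ are i.i.d. symmetric signs independent of $(\rho_i)$.*

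ii) *The $\beta$-mixing coefficients of $(\rho_i)$ satisfy $\beta(m)\le Ce^{-cm}$.*

iii) *For some $A>0$ we have $\mathbb P(\rho_1+\dots+\rho_w>x)\le Cw\,x^{-\kappa}$ for all $w\ge1$ and $x\ge w^A$.*

**2.2 Proposition.** *The GARCH process (2) satisfies Assumption 2.1 with $\kappa$ equal to its tail index.*

**2.3 Example.** (i) By Markov's inequality, condition iii) holds whenever $\mathbb E\rho_1^p<\infty$ for some $p>\kappa$. The assumption therefore holds with every $\kappa$ for the simple random walk $r_i=\pm1$. The same is true for stochastic volatility models with Gaussian innovations and an independent stationary Gaussian AR(1) log-variance.

(ii) For ARCH(1), $\kappa\ge4$ means $a\le1/\sqrt3$. The GARCH parameters $(a,b)=(0.09,0.90)$ and $(0.11,0.88)$ have the same persistence, but $\kappa>4$ for the first pair and $\kappa<4$ for the second.

## 3. THE DISTANCE UNDER INFILL ASYMPTOTICS

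Define
$$\phi(T,K):=\Big(\frac{T}{K^3}\Big)^{1/2}+\frac{T}{(K\log T)^{\kappa/2}} . \tag{4}$$
The two terms have a simple interpretation. The noise limits the resolution to about $T/K$ windows of $K$ trades. The standardized return of a window has a fourth cumulant of order $1/K$, if this is finite, which gives the first term. A burst of volatility stands out when it moves the price by about $\sqrt{K\log T}$ ordinary returns. The second term is the order of the expected number of such bursts.

The first theorem shows that no other feature of the data does better. In Theorems 3.1 and 3.2 we fix $\gamma\in(0,1)$, and all constants depend only on $\gamma$, $C_0$ and the law of $(r_i)$.

**3.1 Theorem.** *Under Assumption 2.1, for $T\ge T_0$ and $1\le K\le T^\gamma$,*
$$\|P_T-Q_T\|\le C\,\phi(T,K).$$

For GARCH returns this bound is sharp, including the power of the logarithm.

**3.2 Theorem.** *For the GARCH process (2), $T\ge T_0$ and $1\le K\le T^\gamma$,*
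$$c\,\min\{1,\phi(T,K)\}\ \le\ \|P_T-Q_T\|\ \le\ C\,\min\{1,\phi(T,K)\}.$$
*Moreover, $\|P_T-Q_T\|\to1$ whenever $\phi(T,K)\to\infty$.*

The critical noise level is therefore
$$K^*=\max\{T^{1/3},\ T^{2/\kappa}/\log T\}.$$
The distance tends to zero if and only if $K/K^*\to\infty$, and it tends to one if $K/K^*\to0$.

We now turn to noise of fixed variance, where $K$ is of order $\sqrt T$. For an integer $H$ we use the pre-averaged returns of Podolskij and Vetter (2009) with triangular weights,
$$\overline{\triangle Y}_k:=\sum_{|l|<H}\Big(1-\frac{|l|}{H}\Big)\big(Y_{t_{k+l}}-Y_{t_{k+l-1}}\big),\qquad M_T:=\sqrt T\max_{H<k\le N_T-H}\big|\overline{\triangle Y}_k\big| .$$
Maxima of this type were used as jump statistics by Lee and Mykland (2012).

**3.3 Theorem.** *Consider the GARCH process (2) with $\omega_T=\omega>0$, and let $H=\lceil\sqrt T\,\rceil$.*

i) *If $3a^2+2ab+b^2\le1$, then $\sup_{\sigma,\lambda}\|P_T-Q_T\|\to0$. In particular, the two experiments indexed by $(\sigma,\lambda)$ are asymptotically equivalent in Le Cam's sense. No estimator of $(a,b)$ is consistent at two different points of this region, even if $\sigma,\lambda,\omega$ are known.*

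ii) *If $3a^2+2ab+b^2>1$, then both error probabilities of the test that rejects $Q_T$ when $M_T>T^{1/4}\log T$ tend to zero.*

iii) *In both cases $\widehat\kappa:=\log T/\log M_T$ converges to $\min\{\kappa,4\}$ in $P_T$-probability.*

The test and the estimator require no knowledge of $\sigma,\lambda,\omega,a,b$. Part i) includes the boundary $\kappa=4$, where the returns have infinite kurtosis.

**Table 1.** Visibility of tick-time GARCH effects

| Tail index | Order of the distance for fixed noise variance | Critical noise level $K^*$ |
|:--:|:--:|:--:|
| $2<\kappa<4$ | tends to $1$ | $T^{2/\kappa}/\log T$ |
| $\kappa=4$ | $(\log T)^{-2}$ | $T^{1/2}/\log T$ |
| $4<\kappa<5$ | $T^{1-\kappa/4}(\log T)^{-\kappa/2}$ | $T^{2/\kappa}/\log T$ |
| $5\le\kappa<6$ | $T^{-1/4}$ | $T^{2/\kappa}/\log T$ |
| $\kappa\ge6$ | $T^{-1/4}$ | $T^{1/3}$ |

**3.4 Remark.**

i) Suppose that the noise variance is fixed and Assumption 2.1 holds with $\kappa\ge4$. By Theorem 3.1, every statistic with a limit distribution under $Q_T$ has the same limit under $P_T$. Asymptotic risk bounds for bounded loss functions transfer as well.

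ii) Theorem 3.1 remains true if further independent noise is added and the prices are then rounded, since neither operation increases total variation. Some regularity of the noise is necessary. Two-point noise of fixed size can be removed from the returns with probability tending to one, because the efficient returns tend to zero uniformly.

iii) Sign symmetry cannot be dropped. For bounded i.i.d. returns with mean zero, variance one and non-zero third moment, the distance stays bounded away from zero when the noise variance is fixed. This is shown at the end of Appendix A.3.

## 4. CONCLUSION

We have determined the order of the distance between a tick-time GARCH model and the model with deterministic tick-time volatility. For noise of fixed variance, the GARCH effect is asymptotically visible exactly when it produces bursts that resemble price jumps.

This matters for the interpretation of the volatility decomposition. For $\kappa\ge4$ the rough factor $h$ in (3) leaves no trace in the limit. A smooth estimate of tick-time volatility is therefore evidence about local averages of the variance per trade, and does not rule out large fluctuations from trade to trade. On the other hand, inference on the curves $\sigma^2$ and $\lambda$ is unaffected by such fluctuations.

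The parameters $a,b$ were held fixed, and our constants are not uniform as $a+b\to1$. We have not treated leverage effects or trading times that depend on past returns. It also remains open whether $a$ and $b$ can be estimated separately when $\kappa<4$.

## APPENDIX

### A.1 Properties of the GARCH Process

We use three known facts about (2).

- **(F1)** $\mathbb P(\sqrt{h_1}>x)\sim c\,x^{-\kappa}$ as $x\to\infty$, with $c>0$ (Kesten 1973; Goldie 1991).
- **(F2)** The process $(r_i)$ is $\beta$-mixing at a geometric rate (Francq and Zakoïan 2006).
- **(F3)** $\mathbb P(\max_{i\le n}|r_i|\le xn^{1/\kappa})\to\exp(-c'x^{-\kappa})$ for all $x>0$, with $c'>0$ (Mikosch and Stărică 2000; de Haan et al. 1989 for $b=0$).

By (F3), the probability that one of $\lceil x^\kappa\rceil$ consecutive $|r_i|$ exceeds $x$ is bounded below for large $x$. Covering these indices by intervals of length $n$ gives, for all $n$ and all large $x$,
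$$\mathbb P\Big(\max_{i\le n}|r_i|>x\Big)\ge c\min\{1,nx^{-\kappa}\}. \tag{A.1}$$
By (F3) this probability tends to one if $nx^{-\kappa}\to\infty$.

The variables $\nu_i=r_i^2-h_i$ are martingale differences, and iteration of (2) gives
$$r_i^2-1=\nu_i+a\sum_{k\ge1}(a+b)^{k-1}\nu_{i-k}.$$
For $\kappa>4$ it follows that $\operatorname{Cov}(r_i^2,r_j^2)\ge0$. For $1<q<\kappa/2$, a finite index set $B$ and numbers $|u_i|\le1$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum_{i\in B}u_i(r_i^2-1)\Big\|_q\le C\,|B|^{1/\min\{q,2\}}. \tag{A.2}$$

**Proof of Proposition 2.2.** The amplitudes $\rho_i=|r_i|$ are functions of the $U_k^2$, which gives i). Condition ii) follows from (F2).

For iii), fix $x>0$ and put
$$y_i=\sqrt{h_i}\,\mathbf 1\Big\{\max_{1\le k\le i}\sqrt{h_k}\le x\Big\},\qquad S=\sum_{i=1}^w y_i,\qquad y^*=\max_{1\le i\le w}y_i .$$
Let $A_i=aU_i^2+b$ and $\mu=\mathbb E\sqrt{A_1}<1$. Since $y_{i+1}\le1+\sqrt{A_i}\,y_i$,
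$$(1-\mu)S\le y^*+w+\sum_{i=1}^w(\sqrt{A_i}-\mu)\,y_i .$$
The last sum is a martingale, and $A_i$ is independent of the past and has all moments. Take $q=\kappa+1$. By Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12), the $L^q$-norm of the sum is at most
$$C\Big\|\Big(\sum_i y_i^2\Big)^{1/2}\Big\|_q\le C\|y^*\|_q^{1/2}\|S\|_q^{1/2}.$$
As $S$ is bounded, this implies $\|S\|_q\le C(w+\|y^*\|_q)$. By (F1), $\|y^*\|_q^q\le Cwx^{q-\kappa}$. Therefore
$$\mathbb P\Big(\sum_{i=1}^w\sqrt{h_i}>x\Big)\le w\,\mathbb P(\sqrt{h_1}>x)+x^{-q}\,\mathbb ES^q\le Cwx^{-\kappa}+C(w/x)^{\kappa+1}.$$
Since $\rho_i\le\sqrt{h_{i+1}/a}$, condition iii) holds with $A=\kappa$. $\square$

### A.2 Proof of the Upper Bound

The following reductions are also used in A.3. The trading times have the same law in both models, so $\|P_T-Q_T\|$ is the expectation of the distance given these times. Outside an event of probability $Ce^{-cT}$, the number $n=N_T$ lies in $[T/(2C_0),2C_0T]$. We condition on the times and prove the bounds with $\phi(n,K)$, uniformly in $s_i=\sigma(t_i/T)\in[1/C_0,C_0]$. The data are equivalent to
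$$\sqrt T\,(Y_{t_i}-Y_{t_{i-1}})=s_ir_i+\zeta_i,\qquad \zeta_i:=K(\varepsilon_i-\varepsilon_{i-1}),\quad \varepsilon_0:=0 .$$

The distance is non-increasing in $K$, since Gaussian noise can be added to the data. We may therefore take $K$ to be an integer. After increasing $\gamma$ slightly, $K\le n^\gamma$. We call a quantity *negligible* if it is $O(n^{-k})$ for every $k$.

For $v\in[0,\infty)^n$ let $\Sigma(v)=\operatorname{diag}(v)+\operatorname{Cov}(\zeta)$, which is nonsingular. We write $e_i$ for the unit vectors and $|x|_1=\sum|x_i|$. The variables $Z_i$ are i.i.d. standard normal and independent of everything else. An interval is a set of consecutive indices.

**Lemma 1.** (i) *If $i$ lies in an interval $B\subset\{1,\dots,n\}$ with $|B|\le2K$, then*
$$(\Sigma(v)^{-1})_{ii}\le\Big(\sum_{l\in B}v_l\Big)^{-1}+\frac2K .$$
*Moreover, $(\Sigma(0)^{-1})_{ii}=(n-i+1)/K^2$.*

(ii) *Let $G$ be a Gaussian vector with any mean and nonsingular covariance $\Sigma$, and suppose that $(\Sigma^{-1})_{ii}\le\theta^2$ for $i\in I$. Let $g\in C_c^\infty$, let $x$ be supported on $I$, and let $\partial^k$ be a partial derivative of order $k\le4$ in coordinates from $I$. Then*
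$$|\mathbb E\,\partial^kg(G+x)|\le C\theta^ke^{2\theta^2|x|_1^2}\|g(G)\|_{3/2},\qquad \|g(G)\|_{3/2}\le e^{2\theta^2|x|_1^2}\|g(G+x)\|_2 .$$

**Proof.** (i) We have $\Sigma(v)=\mathsf M\mathsf M^\top$ for the linear map $\mathsf M(y,u)_l=\sqrt{v_l}\,y_l+K(u_l-u_{l-1})$, where $u_0=0$. Hence $(\Sigma(v)^{-1})_{ii}$ is the minimum of $|y|^2+|u|^2$ subject to $\mathsf M(y,u)=e_i$. Choose $y_l=\sqrt{v_l}/\sum_{k\in B}v_k$ on $B$ and $y_l=0$ elsewhere. The corresponding $u$ vanishes outside $B$ and satisfies $|u_l|\le1/K$. For $v=0$ the constraint forces $u_l=K^{-1}\mathbf 1\{l\ge i\}$.

(ii) Integration by parts gives $\mathbb E\,\partial^kg(G+x)=\mathbb E[g(G+x)\,\mathsf H]$. Here $\mathsf H$ is a Hermite polynomial of degree $k$ in the variables $(\Sigma^{-1}(G-\mathbb EG))_i$, $i\in I$. These have variance at most $\theta^2$, so $\|\mathsf H\|_6\le C\theta^k$.

Let $\Lambda_x$ be the density of the law of $G+x$ with respect to that of $G$. Then $\|\Lambda_x(G)\|_q\le\exp\{(q-1)\theta^2|x|_1^2/2\}$. Hölder's inequality gives
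$$\|g(G+x)\|_{6/5}\le\|g(G)\|_{3/2}\|\Lambda_x(G)\|_5^{5/6},\qquad \|g(G)\|_{3/2}\le\|g(G+x)\|_2\|\Lambda_{-x}(G)\|_4^{2/3},$$
and both claims follow. $\square$

**Lemma 2.** *Let $R$ be square integrable and independent of $\zeta$. Let $p$ be the density of $D=R+\zeta$ and $q$ that of $\mathcal N(0,\Sigma(v))$. Put $\psi=\Sigma(v)\nabla\log(p/q)$ and*
$$d_j:=\sup\Big\{\big|\mathbb E[R_jg(D)-v_j\partial_jg(D)]\big|:\ g\in C_c^\infty,\ \mathbb Eg(D)^2\le1\Big\}.$$
*Then $\|\psi_j(D)\|_2=d_j$, and the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(p\,\|\,q)\le\frac1{2\min_j v_j}\sum_jd_j^2 .$$

**Proof.** We have $\psi(x)=x+\Sigma(v)\nabla\log p(x)$ and $\nabla\log p(D)=-\mathbb E[\Sigma(0)^{-1}\zeta\mid D]$. Thus $\psi(D)$ is square integrable, and
$$\mathbb E[\psi_j(D)g(D)]=\mathbb E[D_jg(D)]-\sum_k\Sigma(v)_{jk}\,\mathbb E\,\partial_kg(D).$$
Gaussian integration by parts gives $\mathbb E[\zeta_jg(D)]=\sum_k\Sigma(0)_{jk}\mathbb E\,\partial_kg(D)$. The first claim follows because $C_c^\infty$ is dense in $L^2(p)$.

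The Gaussian logarithmic Sobolev inequality (Gross 1975) states that $\mathrm{KL}(p\|q)\le\frac12\mathbb E[\psi(D)^\top\Sigma(v)^{-1}\psi(D)]$. Since $\Sigma(v)\ge\operatorname{diag}(v)$, this gives the second claim. $\square$

By Lemma 1, each derivative in $d_j$ gains a factor $K^{-1/2}$ if enough returns near $j$ are Gaussian. The next lemma creates such returns. Its proof works one observation at a time, so that the noise alone provides enough smoothing.

**Lemma 3.** *Let $x_1,\dots,x_n$ be numbers with $|x_i|\le L$ and $\sum_{i\in B}x_i^2\ge c_0K$ for every interval $B\subset\{1,\dots,n\}$ of length $K$. For $K\ge K_0$, the laws of $(x_i\eta_i+\zeta_i)_{i\le n}$ and $(x_iZ_i+\zeta_i)_{i\le n}$ are at distance at most $C(n/K^3)^{1/2}$. Here $K_0$ and $C$ depend only on $L$ and $c_0$.*

**Proof.** Fix $k\le n$ and use the notation of Lemma 2 for the first $k$ coordinates, with $R_i=x_i\eta_i$ and $v_i=x_i^2$. Let $\Pi$ be the inverse of the $k\times k$ matrix $\Sigma(v)$, and put $w_j=\Pi_{kj}/\Pi_{kk}$.

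Under $q$, the last coordinate is conditionally normal given the others, with variance $1/\Pi_{kk}$. This variance is at least $K^2$, because $\varepsilon_k$ enters only that coordinate. Also $\partial_k\log(p/q)=\Pi_{kk}\sum_jw_j\psi_j$. By the one-dimensional logarithmic Sobolev inequality, the $k$-th term in the chain rule for the Kullback–Leibler divergence is at most
$$\frac{1}{2\Pi_{kk}}\,\mathbb E\big[(\partial_k\log(p/q)(D))^2\big]\le\frac1{2K^2}\Big(\sum_{j\le k}|w_j|\,d_j\Big)^2. \tag{A.3}$$

We first bound the weights. With $w_0:=w_1$, the rows $j<k$ of $\Sigma(v)w=e_k/\Pi_{kk}$ read
$$K^2(w_{j+1}-2w_j+w_{j-1})=x_j^2w_j .$$
Since $w_k=1$, induction shows that $w$ is positive, non-decreasing and convex. For $j+2K\le k$, summing these equations gives $w_{j+K+1}-w_{j+K}\ge c_0w_j/K$. Convexity then gives $w_{j+2K}\ge(1+c_0)w_j$. Hence $w_j\le Ce^{-c(k-j)/K}$.

To bound $d_j$, condition on all signs except $\eta_j$. Then $G=D-x_j\eta_je_j$ is Gaussian with covariance $\Sigma(0)$. Put $f(y)=\mathbb Eg(G+ye_j)$. The average over $\eta_j$ of
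$$x_j\eta_jf(x_j\eta_j)-x_j^2f'(x_j\eta_j)$$
equals $x_j/2$ times the error of the trapezoidal rule for $\int_{-x_j}^{x_j}f'$. Its modulus is therefore at most $L^4\sup_{|y|\le L}|f'''(y)|$. Apply both inequalities of Lemma 1(ii) with $\theta^2=l/K^2$, where $l=k-j+1$, and average over the signs. This yields
$$d_j\le C\,l^{3/2}K^{-3}e^{4L^2l/K^2}.$$
For $K\ge K_0$ we obtain
$$\sum_jw_jd_j\le CK^{-3}\sum_{l\ge1}l^{3/2}e^{-cl/(2K)}\le CK^{-1/2}.$$
Thus (A.3) is at most $CK^{-3}$. Summation over $k$ and Pinsker's inequality finish the proof. $\square$

**Proof of Theorem 3.1.** We may assume $K\ge n^{1/3}$, since otherwise $\phi(n,K)\ge1$. Choose $L$ with $\mathbb E[\rho_1^2\mathbf 1\{\rho_1\le L\}]\ge1/2$, and set
$$m=\lceil\log^2n\rceil,\qquad \delta=\min\Big\{\frac1{12},\frac{1-\gamma}8\Big\},\qquad J=(\tau K\log n)^{1/2}.$$
The small constant $\tau>0$ is fixed in Step 3. Note that $\beta(m)$ is negligible.

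*Step 1: Removing large bursts.* Let $W_i=\sum_{|l-i|\le m}\rho_l$. Put $\tilde\rho_i=0$ if both $\rho_i>L$ and $W_i>J$, and $\tilde\rho_i=\rho_i$ otherwise. There is a family of $O(n/m)$ intervals of length $3m$ such that each window $[i-m,i+m]$, $1\le i\le n$, lies in one of them. By Assumption 2.1 iii),
$$\mathbb P(\tilde\rho_i\ne\rho_i\text{ for some }1\le i\le n)\le CnJ^{-\kappa}. \tag{A.4}$$

The sum of the $\tilde\rho_i$ over any interval of length $m$ is at most $J$. Indeed, either one of its terms exceeds $L$, in which case the corresponding $W_i$ is at most $J$, or the sum is at most $Lm\le J$.

Condition iii) with $w=1$ shows that $\rho_i$ has all moments of order below $\kappa$. For $2\le k<p<\kappa$ we therefore have
$$\mathbb E(\rho_i^k-\tilde\rho_i^{\,k})\le\mathbb E[W_i^k\mathbf 1\{W_i>J\}]\le C\,m^pJ^{k-p}. \tag{A.5}$$

*Step 2: Making the small returns conditionally Gaussian.* Define
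$$R_i=\begin{cases}s_i\rho_iZ_i,&\rho_i\le L,\\ s_i\tilde\rho_i\eta_i,&\rho_i>L,\end{cases}\qquad D=R+\zeta .$$
Let $\Omega$ be the event that $\sum_{i\in B}\rho_i^2\mathbf 1\{\rho_i\le L\}\ge K/4$ for every interval $B\subset\{1,\dots,n\}$ of length $K$. Split such an interval into $m$ arithmetic progressions with step $m$. On each progression, the law of the $\rho_i$ is within $K\beta(m)$ of the product law. Hoeffding's inequality shows that $\mathbb P(\Omega^c)\le nm\{K\beta(m)+e^{-cK/m}\}$, which is negligible.

Condition on $(\rho_i)$ and on the signs at the indices with $\rho_i>L$. On $\Omega$, Lemma 3 applies with $x_i=s_i\rho_i\mathbf 1\{\rho_i\le L\}$. Together with (A.4), it shows that the law of the data is within $C\phi(n,K)$ of the law of $D$.

We now apply Lemma 2 to $D$ with $v_j=s_j^2$, so that $q$ is the density of the data under $Q_T$. We shall prove that
$$d_j\le C\big(K^{-3/2}+n^{2\delta}K^{(1-\kappa)/2}\big)\qquad\text{for all }j. \tag{A.6}$$
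By Lemma 2 and Pinsker's inequality this implies the theorem, because
$$n^{1/2+2\delta}K^{(1-\kappa)/2}=nK^{-\kappa/2}\cdot n^{2\delta}(K/n)^{1/2}\le nK^{-\kappa/2}\,n^{-(1-\gamma)/4}.$$

*Step 3: Localization.* Fix $j$ and $g\in C_c^\infty$ with $\mathbb Eg(D)^2\le1$. For $k=0,\dots,3$ let
$$I_k=\{1\le i\le n:|i-j|\le3km\},\qquad S_k=1+\sum_{i\in I_k}\tilde\rho_i .$$
Write $R_I$ for $R$ with the coordinates outside $I$ set to zero. We have $S_3\le20J$ by Step 1, and $\|S_3\|_p\le Cm$ for each $p<\kappa$. Taking $p$ close to $\kappa$ gives
$$\mathbb ES_3^k\le Cn^\delta\big(1+K^{(k-\kappa)/2}\big),\qquad k=4,5. \tag{A.7}$$

Call $(\rho_i,\tilde\rho_i,\eta_i,Z_i)$ the variables at site $i$. Let $V$ be a function of the sites in $I_k$ and $V'$ a function of the sites outside $I_{k+1}$, where $k\le2$. The amplitudes involved form a left, a middle and a right block, separated by gaps of at least $m$. The $\beta$-coefficient between the middle block and the two outer blocks together is at most $3\beta(m)$. The covariance inequality of Davydov (1968) gives
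$$|\operatorname{Cov}(V,V')|\le C\beta(m)^{1/6}\|V\|_6\|V'\|_{3/2}. \tag{A.8}$$
In each application below the two norms grow at most polynomially in $n$, so the covariance is negligible.

Choose an interval $B\subset\{1,\dots,n\}$ of length $2K$ containing $I_3$, and let
$$\Omega_j=\Big\{\sum_{i\in B\setminus I_3}\rho_i^2\mathbf 1\{\rho_i\le L\}\ge K/4\Big\}.$$
For large $n$ this event contains $\Omega$. Integration by parts in the noise gives
$$\mathbb E\big[\mathbf 1_{\Omega_j^c}\{R_jg(D)-v_j\partial_jg(D)\}\big]=\mathbb E\Big[\mathbf 1_{\Omega_j^c}\,g(D)\Big(R_j-\frac{v_j}K\sum_{l=j}^n\varepsilon_l\Big)\Big].$$
Its modulus is at most $Cn\,\mathbb P(\Omega^c)^{1/4}$, which is negligible.

Let $\mathcal H$ be generated by all $\rho_i$ and $\eta_i$, and let $G=D-R_{I_3}$. For $x$ supported on $I_3$ put
$$F(x)=\mathbf 1_{\Omega_j}\mathbb E[g(G+x)\mid\mathcal H],\qquad \Gamma=\mathbf 1_{\Omega_j}\mathbb E\big[|g(G)|^{3/2}\mid\mathcal H\big]^{2/3}.$$
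Both depend only on the sites outside $I_3$. Given $\mathcal H$, the vector $G$ is Gaussian and independent of $R_{I_3}$. It remains to bound
$$\Delta:=\mathbb E\big[R_jF(R_{I_3})-v_j\partial_jF(R_{I_3})\big].$$

On $\Omega_j$, Lemma 1(i) shows that Lemma 1(ii) applies conditionally to $G$, with $I=I_3$ and $\theta^2=(4C_0^2+2)/K$. Put $\mathcal E=\exp(2\theta^2|R_{I_3}|_1^2)$. For $|x|_1\le|R_{I_3}|_1$ and $k\le4$ we obtain
$$|\partial^kF(x)|\le CK^{-k/2}\mathcal E\,\Gamma,\qquad \Gamma\le\mathcal E\;\mathbb E[g(D)^2\mid\mathcal H,R_{I_3}]^{1/2}. \tag{A.9}$$

We have $|R_{I_3}|_1^2\le2C_0^2\big(S_3^2+L^2|I_3|\sum_{i\in I_3}Z_i^2\big)$ and $|I_3|^2/K\to0$. Thus, for a constant $C_1$ depending only on $C_0$,
$$\mathbb E[\mathcal E^{12}\mid\mathcal H]\le2\exp(C_1S_3^2/K)\le2n^\delta, \tag{A.10}$$
where we now fix $\tau=\delta/(400C_1)$. Distinguishing whether $S_3^2\le K$ gives
$$\mathbb E\,\mathcal E^{12}\le C+2n^\delta\,\mathbb P(S_3^2>K)\le C+Cn^\delta m^2/K\le C .$$
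By the second part of (A.9) and Hölder's inequality,
$$\|\Gamma\|_{3/2}\le\|\mathcal E\,\Gamma\|_{3/2}\le\|\mathcal E^2\|_6\le C. \tag{A.11}$$

*Step 4: Expansion.* Expand $F(R_{I_3})$ to third order and $\partial_jF(R_{I_3})$ to second order in $R_{I_1}$, around $R_{I_3\setminus I_1}$. For $i\in I_1$, the map $(\eta_i,Z_i)\mapsto(-\eta_i,-Z_i)$ preserves the joint law, changes the sign of $R_i$, and leaves $F$ and the other returns unchanged. Hence all terms that are odd in one of these $R_i$ have mean zero. In the remaining third derivatives we replace the argument $R_{I_3\setminus I_1}$ by $R_{I_3\setminus I_2}$. This gives
$$\Delta=\underbrace{\mathbb E\big[(R_j^2-v_j)\,\partial_jF(R_{I_3\setminus I_1})\big]}_{(I)}+\underbrace{\frac12\sum_{i\in I_1}\mathbb E\big[V_i\;\partial_i^2\partial_jF(R_{I_3\setminus I_2})\big]}_{(II)}+(III),$$
where
$$V_i=(R_j^2-v_j)R_i^2-\tfrac23R_j^4\,\mathbf 1\{i=j\}.$$
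The term $(III)$ collects the Taylor remainders and the error from the change of argument. All of these involve fourth derivatives, so by (A.9)
$$|(III)|\le CK^{-2}\,\mathbb E\big[(1+|R_{I_2}|_1)^5\mathcal E\,\Gamma\big].$$
We omit negligible terms in the following three estimates.

For $(I)$, use (A.8) with $k=0$, then (A.9) and (A.11), and finally (A.5) with $p$ close to $\kappa$:
$$|(I)|\le CK^{-1/2}\,\mathbb E(\rho_j^2-\tilde\rho_j^{\,2})\le Cn^\delta K^{(1-\kappa)/2}.$$

For $(II)$, (A.8) with $k=1$ gives in the same way $|(II)|\le CK^{-3/2}\sum_{i\in I_1}|\mathbb EV_i|$. If $\kappa\le4$, the sum is at most $C\,\mathbb ES_1^4\le Cn^\delta K^{(4-\kappa)/2}$ by (A.7). If $\kappa>4$, choose $p\in(4,\kappa)$. Then $|\mathbb EV_j|\le C$, and for $i\ne j$
$$|\mathbb EV_i|=s_i^2s_j^2\,\big|\mathbb E[(\tilde\rho_j^{\,2}-1)\tilde\rho_i^{\,2}]\big|\le C|\operatorname{Cov}(\rho_i^2,\rho_j^2)|+C(m^pJ^{4-p})^{1/2}.$$
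Here we used $\|\rho_i^2-\tilde\rho_i^{\,2}\|_2^2=\mathbb E(\rho_i^4-\tilde\rho_i^{\,4})$ and (A.5). By Davydov's inequality the covariance is at most $C\beta(|i-j|)^{1-4/p}$. Since $|I_1|\le7m$, the sum is bounded. In both cases
$$|(II)|\le C\big(K^{-3/2}+n^\delta K^{(1-\kappa)/2}\big).$$

For $(III)$, first condition on $\mathcal H$ and use the Cauchy–Schwarz inequality and (A.10). Then apply (A.8) with $k=2$, (A.11) and (A.7):
$$|(III)|\le CK^{-2}n^\delta\,\mathbb E[S_2^5\,\Gamma]\le Cn^{2\delta}\big(K^{-2}+K^{(1-\kappa)/2}\big).$$
As $n^{2\delta}\le K^{1/2}$, the three estimates give (A.6). $\square$

### A.3 Proofs of the Lower Bounds and of the Dichotomy

We keep the conditioning on the trading times and write $\bar D_k=\sqrt T\,\overline{\triangle Y}_k$. Then
$$\bar D_k=\sum_{|l|<H}\Big(1-\frac{|l|}H\Big)s_{k+l}r_{k+l}+\bar\zeta_k,\qquad \bar\zeta_k\sim\mathcal N(0,2K^2/H), \tag{A.12}$$
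where $\bar\zeta_k$ depends only on $\varepsilon_{k-H},\dots,\varepsilon_{k+H-1}$.

**Lemma 4.** *Consider two vectors of $M$ independent Bernoulli variables, with success probabilities $p_l$ and $q_l$. If $p_l\ge q_l+d$ for all $l$, where $d>0$, then the distance between their laws is at least $c\min\{1,d\sqrt M\}$, and also at least $1-2/(Md^2)$.*

**Proof.** The second bound follows from Chebyshev's inequality for the sums. For the first, let $\chi_l$ be independent Bernoulli variables with parameters $q_l+u$, where $0\le u\le u_0:=\min\{d,M^{-1/2}\}$. Put
$$S=M^{-1/2}\sum_l(\chi_l-q_l),\qquad f(u)=\mathbb E\arctan S .$$
The derivative $f'(u)$ is the sum over $l$ of the expected change in $\arctan S$ when $\chi_l$ is switched from $0$ to $1$. Since $\mathbb ES^2\le2$, each of these terms is at least $cM^{-1/2}$. Hence $f(u_0)-f(0)\ge cu_0\sqrt M$. Raising the parameters further to $p_l$ only increases the expectation. The claim follows because $\arctan$ is bounded. $\square$

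**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1 and Proposition 2.2. For the lower bounds, monotonicity in $K$ allows us to assume $K\ge n^{1/4}$. Take $H=K$. We treat the two terms of $\phi$ separately.

*The second term.* Under $Q_T$, each $\bar D_k$ is centered normal with variance at most $CK$. For $x=C_2(K\log n)^{1/2}$ with $C_2$ large enough,
$$Q_T(M_T\ge x)\le n^{-\kappa}. \tag{A.13}$$

Fix an integer $\ell\ge1$. For large $n$ there are $\ell$ intervals in $(H,n-H]$, each of length $n'=\lfloor n/(2\ell)\rfloor$, separated by more than $H$. Suppose that each of them contains an index $k$ with $\rho_k>C_0x$, and select the first one in each. Condition on the amplitudes, the noise and all signs except the $\ell$ selected ones. Each selected $\bar D_k$ then depends only on its own sign $\eta_k$. By (A.12), at least one value of that sign gives $|\bar D_k|\ge x$. Hence, for every $x>0$,
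$$P_T(M_T\ge x)\ge(1-2^{-\ell})\Big\{1-\ell\;\mathbb P\Big(\max_{i\le n'}\rho_i\le C_0x\Big)\Big\}. \tag{A.14}$$
With $\ell=1$, (A.1) and (A.13) show that the distance is at least $c\min\{1,n(K\log n)^{-\kappa/2}\}$. If $n(K\log n)^{-\kappa/2}\to\infty$, we let first $n$ and then $\ell$ tend to infinity, and the distance tends to one.

*The first term.* For $\kappa\le4$ the second term of $\phi$ dominates the first, since $K\le n^\gamma$. Let therefore $\kappa>4$, and choose $p$ with $4<p<\min\{\kappa,6\}$. We use cosines of pre-averaged returns, as Bull (2014) does for a different purpose.

Fix $k$, and put $c_i=K^{-1/2}s_i(1-|i-k|/K)_+$ and
$$V=\sum_ic_i^2\rho_i^2,\qquad \bar V=\mathbb EV=\sum_ic_i^2\le C,\qquad V^*=\sum_ic_i^4\rho_i^4 .$$
By (A.12) and sign symmetry,
$$\mathbb E_P\cos(\bar D_k/\sqrt K)=e^{-1}\,\mathbb E\prod_i\cos(c_i\rho_i),\qquad \mathbb E_Q\cos(\bar D_k/\sqrt K)=e^{-1-\bar V/2}.$$
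For all real $y$ we have $|\cos y-e^{-y^2/2-y^4/12}|\le C|y|^p$, and both functions are bounded by one. Therefore
$$\mathbb E\prod_i\cos(c_i\rho_i)\ge\mathbb Ee^{-V/2}-\tfrac1{12}\mathbb E[e^{-V/2}V^*]-CK^{1-p/2}.$$

By (A.2), $\|V-\bar V\|_{p/2}\le CK^{-1/2}$. By Minkowski's inequality, $\|V^*\|_{p/4}\le C/K$. Taylor's formula and Hölder's inequality now give, uniformly in $k$ and $(s_i)$,
$$\mathbb Ee^{-V/2}=e^{-\bar V/2}\big(1+\tfrac18\operatorname{Var}V\big)+o(K^{-1}),\qquad \mathbb E[e^{-V/2}V^*]=e^{-\bar V/2}\,\mathbb EV^*+o(K^{-1}).$$
Let $\mu_4=\mathbb Er_1^4=3\,\mathbb Eh_1^2>3$. Since the $r_i^2$ are non-negatively correlated,
$$\frac{\operatorname{Var}V}8-\frac{\mathbb EV^*}{12}\ge\Big(\frac{\mu_4-1}8-\frac{\mu_4}{12}\Big)\sum_ic_i^4=\frac{\mu_4-3}{24}\sum_ic_i^4\ge\frac cK .$$
Thus, for large $n$,
$$\mathbb E_P\cos(\bar D_k/\sqrt K)-\mathbb E_Q\cos(\bar D_k/\sqrt K)\ge c/K .$$

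For $l=1,\dots,M:=\lfloor n/(4K)\rfloor-1$, draw Bernoulli variables that are conditionally independent given the data, with success probabilities $\{1+\cos(\bar D_{4Kl}/\sqrt K)\}/2$. This cannot increase the distance. Under $Q_T$ these variables are independent. Under $P_T$ their law is within the negligible distance $M\beta(K)$ of the product of its marginals. Lemma 4 with $d=c/K$ gives the lower bound $c\min\{1,(n/K^3)^{1/2}\}$. It also shows that the distance tends to one if $n/K^3\to\infty$. $\square$

**Proof of Theorem 3.3.** For $K=\omega\sqrt T$, the quantity $\phi(T,K)$ is of order
$$T^{-1/4}+T^{1-\kappa/4}(\log T)^{-\kappa/2}.$$
This tends to zero exactly when $\kappa\ge4$, which gives the convergence in i). The Le Cam distance is bounded by a constant times $\sup_{\sigma,\lambda}\|P_T-Q_T\|$. By the triangle inequality, the distance between the laws for two parameter pairs in this region also tends to zero. No estimator can then be consistent at both.

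Both $H$ and $K$ are of order $\sqrt n$. Under $Q_T$ the $\bar D_k$ are therefore centered normal with variances of order $\sqrt n$. Hence
$$M_T=O_p(n^{1/4}\sqrt{\log n}),\qquad 1/M_T=O_p(n^{-1/4}).$$
So the size of the test tends to zero and $\widehat\kappa\to4$ under $Q_T$. By i), the latter also holds under $P_T$ when $\kappa\ge4$.

Now let $\kappa<4$. For each small $\delta>0$, (A.14) and (F3) show that $P_T(M_T\ge n^{1/\kappa-\delta})\to1$. This proves ii).

For an upper bound on $M_T$, take $1<q<\kappa/2$. Apply (A.2) and Markov's inequality to $O(n/H)$ intervals of length $H$ covering $\{1,\dots,n\}$. Since $q<2$, this gives
$$\max_k\sum_{|i-k|<H}\rho_i^2\le CH+O_p(n^{1/q})=O_p(n^{1/q}).$$
Given the amplitudes, $\bar D_k$ is sub-Gaussian with variance parameter at most $C(H+\sum_{|i-k|<H}\rho_i^2)$. Hence $M_T=O_p(n^{1/(2q)}\sqrt{\log n})$. Letting $q\uparrow\kappa/2$ and $\delta\downarrow0$ proves iii). $\square$

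**Proof of Remark 3.4 iii).** Let the $r_i$ be bounded and i.i.d., with mean zero, variance one and third moment $\mu_3\ne0$. With $H=K$ and the $c_i$ above, expansion of their characteristic function gives
$$\mathbb E_P\sin(\bar D_k/\sqrt K)=-\frac{\mu_3}6\,e^{-1-\bar V/2}\sum_ic_i^3+O(K^{-1}).$$
This has a fixed sign and is of exact order $K^{-1/2}$, while the expectation under $Q_T$ is zero. The Bernoulli construction with sines in place of cosines and Lemma 4 give a distance of at least $c\min\{1,\sqrt n/K\}$. For $K=\omega\sqrt T$ this is bounded away from zero. $\square$

## REFERENCES

Banerjee, I., and Gurvich, I. (2025), "Goggin's Corrected Kalman Filter: Guarantees and Filtering Regimes," arXiv:2502.14053.

Berkes, I., Liu, W., and Wu, W. B. (2014), "Komlós–Major–Tusnády Approximation Under Dependence," *The Annals of Probability*, 42, 794–817.

Bollerslev, T. (1986), "Generalized Autoregressive Conditional Heteroskedasticity," *Journal of Econometrics*, 31, 307–327.

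Brown, L. D., Wang, Y., and Zhao, L. H. (2003), "On the Statistical Equivalence at Suitable Frequencies of GARCH and Stochastic Volatility Models With the Corresponding Diffusion Model," *Statistica Sinica*, 13, 993–1013.

Buchmann, B., and Müller, G. (2012), "Limit Experiments of GARCH," *Bernoulli*, 18, 64–99.

Bull, A. D. (2014), "Estimating Time-Changes in Noisy Lévy Models," *The Annals of Statistics*, 42, 2026–2057.

Carpentier, A., Duval, C., and Mariucci, E. (2021), "Total Variation Distance for Discretely Observed Lévy Processes: A Gaussian Approximation of the Small Jumps," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57, 901–939.

Dahlhaus, R., and Tunyavetchakit, S. (2016), "Volatility Decomposition and Estimation in Time-Changed Price Models," arXiv:1605.02205.

Davydov, Y. A. (1968), "Convergence of Distributions Generated by Stationary Stochastic Processes," *Theory of Probability and Its Applications*, 13, 691–696.

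de Haan, L., Resnick, S. I., Rootzén, H., and de Vries, C. G. (1989), "Extremal Behaviour of Solutions to a Stochastic Difference Equation With Applications to ARCH Processes," *Stochastic Processes and their Applications*, 32, 213–224.

Diebold, F. X. (1988), *Empirical Modeling of Exchange Rate Dynamics*, Berlin: Springer-Verlag.

Drost, F. C., and Nijman, T. E. (1993), "Temporal Aggregation of GARCH Processes," *Econometrica*, 61, 909–927.

Duval, C. (2014), "When Is It No Longer Possible to Estimate a Compound Poisson Process?," *Electronic Journal of Statistics*, 8, 274–301.

Engle, R. F. (2000), "The Econometrics of Ultra-High-Frequency Data," *Econometrica*, 68, 1–22.

Francq, C., and Zakoïan, J.-M. (2006), "Mixing Properties of a General Class of GARCH(1,1) Models Without Moment Assumptions on the Observed Process," *Econometric Theory*, 22, 815–834.

Goggin, E. M. (1992), "Convergence of Filters With Applications to the Kalman–Bucy Case," *IEEE Transactions on Information Theory*, 38, 1091–1100.

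Goldie, C. M. (1991), "Implicit Renewal Theory and Tails of Solutions of Random Equations," *The Annals of Applied Probability*, 1, 126–166.

Gross, L. (1975), "Logarithmic Sobolev Inequalities," *American Journal of Mathematics*, 97, 1061–1083.

Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

Harvey, A., Ruiz, E., and Sentana, E. (1992), "Unobserved Component Time Series Models With ARCH Disturbances," *Journal of Econometrics*, 52, 129–157.

Kesten, H. (1973), "Random Difference Equations and Renewal Theory for Products of Random Matrices," *Acta Mathematica*, 131, 207–248.

Ledoux, M., Nourdin, I., and Peccati, G. (2015), "Stein's Method, Logarithmic Sobolev and Transport Inequalities," *Geometric and Functional Analysis*, 25, 256–306.

Lee, S. S., and Mykland, P. A. (2012), "Jumps in Equilibrium Prices and Market Microstructure Noise," *Journal of Econometrics*, 168, 396–406.

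Mikosch, T., and Stărică, C. (2000), "Limit Theory for the Sample Autocorrelations and Extremes of a GARCH(1,1) Process," *The Annals of Statistics*, 28, 1427–1451.

Podolskij, M., and Vetter, M. (2009), "Estimation of Volatility Functionals in the Simultaneous Presence of Microstructure Noise and Jumps," *Bernoulli*, 15, 634–658.

Reiß, M. (2011), "Asymptotic Equivalence for Inference on the Volatility From Noisy Observations," *The Annals of Statistics*, 39, 772–802.

Stein, C. (1972), "A Bound for the Error in the Normal Approximation to the Distribution of a Sum of Dependent Random Variables," *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 2, 583–602.

Wang, Y. (2002), "Asymptotic Nonequivalence of GARCH Models and Diffusions," *The Annals of Statistics*, 30, 754–783.
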